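# THE EXACT ℓ¹ TRAJECTORY OF ALMOST EVERY SENSING MATRIX IS PSPACE-HARD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basis pursuit can be solved exactly by following the steepest descent trajectory of its dual problem. This trajectory is piecewise affine, and algorithms that trace it kick by kick are fast in experiments with Gaussian matrices. This paper determines what can be guaranteed for such matrices. Computing the endpoint of the trajectory is PSPACE-complete, even for nearly orthonormal matrices. Moreover, a typical Gaussian matrix with $m$ rows evaluates every quantified Boolean formula with $m^c$ variables, the formula being written into a sparse signal. Unless PSPACE $\subset$ P/poly, no preprocessing of the matrix makes the endpoint computable in polynomial time. We also find the largest number of kicks over $s$-sparse signals. Up to logarithmic factors in the threshold and in the exponent, it is at most $s$ below $s=\sqrt m$ and equals $\exp(\min\{s/\sqrt m,\,s^{1/3}\})$ above.

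**Key words.** Compressive sensing, Inverse scale space, Maximal monotone operator, Gaussian matrix, PSPACE-completeness.

**AMS subject classifications.** 34A60, 60B20, 68Q17, 90C25, 90C60.

## 1. Introduction.

A sensing matrix $A\in\mathbb R^{m\times n}$ is usually drawn once and then used for every signal. Compressive sensing justifies this practice. If $A$ is Gaussian and $m\gtrsim s\log n$, every $s$-sparse signal is recovered from its measurements $b$ by

$$(P_{\ell^1})\qquad \min\|u\|_1\quad\text{s.t.}\quad Au=b,$$

see, e.g., [9]. Tendero, Ciril, Darbon and Serna [22] solve $(P_{\ell^1})$ exactly by integrating the evolution equation of the maximal monotone operator attached to the dual problem. Their algorithm solves one non-negative least squares problem at each change of slope, or *kick*. They bound the number of kicks by $4^n$ and observe short running times on Gaussian matrices. They end by asking whether an exact or an approximate trajectory is computationally preferable. The same trajectory underlies the adaptive inverse scale space method [4] and describes the training of diagonal linear networks from a vanishing initialization [20]. The approach has since been extended to the lasso and to quadratic programs [14, 15].

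We consider two questions: i) can the endpoint of the trajectory be computed by some shortcut, and ii) how many kicks can a sparse signal cause? Both are answered for the matrix ensemble of [22].

The answer to the first is negative under standard complexity assumptions, although the flow is nonexpansive and optimizes a linear function. This separates the trajectory from the lasso path, each point of which solves a convex quadratic program. The answer to the second has two transitions, at $s\approx m^{1/2}$ and at $s\approx m^{3/4}$. Uniform efficiency therefore ends long before uniform recovery does. By contrast, orthogonal matching pursuit needs $O(s)$ iterations under the restricted isometry property [23].

The closest lower bounds known to us concern specially built inputs. Exponential examples exist for the gravitational method [5, 18], which follows the same dynamics on a general polyhedron, and for the lasso path [17]. PSPACE-hardness is known for simplex pivot rules [1, 8] and for Lipschitz differential equations [12]. For sensing matrices, termination in $s$ steps is known for the homotopy method under a coherence condition [7], and for the present trajectory when the entries of the signal are separated by large gaps [20].

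Our proofs borrow several ideas. Geometrically separated scales appear in [12, 17], and reflection systems in [11]. Reaching a target with exponential precision by selecting among random objects is the principle of random subset sum [16], which we implement with the theorem of [10]. The choice of a critical interval in appendix 6.7 follows an idea from the smoothed analysis of local search [2].

**Outline of the paper.** Section 2 recalls the trajectory and states the results. Section 3 derives the hardness results and the lower bound on the number of kicks. Section 4 derives the upper bound, and section 5 concludes. Appendix 6 contains the proofs, appendix 7 the notations, and appendix 8 the published results that we use.

## 2. The Trajectory and Its Complexity.

Let $a_1,\dots,a_n$ be the columns of $A$. The dual of $(P_{\ell^1})$ maximizes $\langle b,p\rangle$ over $\mathcal C=\{p:\|A^Tp\|_\infty\le1\}$. With $p=-\lambda$, algorithm 2.1 of [22] computes the solution of

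$$\dot p\in b-N_{\mathcal C}(p),\qquad p(0)=0.\tag{2.1}$$

There are kick times $0=t_0<\dots<t_K$. The velocity $v_k$ after $t_k$ is the element of least norm in $b-N_{\mathcal C}(p(t_k))$, and $v_K=0$. In exact arithmetic the algorithm makes $K=K(A,b)$ iterations and reaches the dual solution $\bar p(A,b)=p(t_K)$.

We call $A$ *Gaussian* if $a_j=g_j$ for all $j$, or $a_j=g_j/|g_j|$ for all $j$, where the $g_j\sim N(0,I/m)$ are independent. The second model is that of [22]. We assume $n\ge m$ and write $\Lambda=\log n$. A *formula* consists of alternating quantifiers $\exists x_1\forall x_2\cdots$ followed by a disjunction of terms with three literals each. Deciding its truth is PSPACE-complete [21].

**THEOREM 2.1** (Hardness of the endpoint).

1. *Let a rational $A$ of full row rank, a rational $b$, an index $j$ and rationals $\theta_0<\theta_1$ be given. Distinguishing $\langle a_j,\bar p\rangle\le\theta_0$ from $\langle a_j,\bar p\rangle\ge\theta_1$ is PSPACE-complete. For each fixed $\delta>0$, it remains so for square matrices with $\|A^TA-I\|\le\delta$.*

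2. *There are $c>0$ and a polynomial-time procedure with the following property. Let $A$ be Gaussian with $n\le\exp(m^c)$. With high probability there is a word of length polynomial in $m$, depending only on $A$, from which the procedure computes $j$ and $\theta_0<\theta_1$. From this word and any formula $\Phi$ with $\lfloor m^c\rfloor$ variables, it computes a rational $m^{3/4}$-sparse signal $u$ such that*
$$\langle a_j,\bar p(A,Au)\rangle\le\theta_0\ \text{ if $\Phi$ is true},\qquad \langle a_j,\bar p(A,Au)\rangle\ge\theta_1\ \text{ if $\Phi$ is false}.$$

Thus polynomial-size circuits computing polynomially many digits of $\langle a_j,\bar p(A,Au)\rangle$ for typical matrices would imply PSPACE $\subset$ P/poly. This holds even if each circuit is tailored to one matrix. Moderate accuracy, however, is cheap.

**PROPOSITION 2.2** (Approximate trajectories). *Let $A,b$ be rational, with $A$ of full row rank, and let $\varrho$ bound the norm of some dual solution. Then $\bar p$ can be computed within $\eta$ in time polynomial in the input size and $\varrho/\eta$, and in space polynomial in the input size and $\log(1/\eta)$.*

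*Proof.* See appendix 6.5. ∎

We now turn to the number of kicks. Set
$$K_s(A)=\max\{K(A,Au):\|u\|_0\le s\},\qquad \kappa=\min\{s/\sqrt m,\ s^{1/3}\}.$$

**THEOREM 2.3** (Number of kicks). *Let $A$ be Gaussian and $1\le s\le m/\Lambda^6$. With high probability,*
$$\lfloor\kappa/\Lambda^2\rfloor\le\log_2K_s(A)\le(1+\kappa)\Lambda^6 .$$
*If in addition $s\le\sqrt m/\Lambda$, then $K_s(A)\le s$ with high probability.*

*Remark 2.4.* Let $n$ be polynomial in $m$ and $s=m^\alpha$. Then $K_s\le s$ for $\alpha<1/2$, while
$$\log K_s=m^{\alpha-1/2+o(1)}\ \ (1/2<\alpha\le3/4),\qquad \log K_s=m^{\alpha/3+o(1)}\ \ (3/4\le\alpha<1).$$
Since $K_s$ is nondecreasing in $s$, the lower bound $\exp(m^{1/3-o(1)})$ also holds when $s$ is proportional to $m$.

## 3. From Reflection Networks to Sparse Signals.

We first build feed-forward systems that compute. We then show that a suitable face of $\mathcal C$ runs such a system, and that a Gaussian polytope has such a face. Write $\mathcal Mf(t)=\max_{0\le t'\le t}f(t')_+$.

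**DEFINITION 3.1** (Systems and networks). *Let $M\in\mathbb R^{k\times k}$ and $y\in\mathbb R^k$. A solution of the system $(M,y)$ is a continuous piecewise affine pair $(z,U)$ on $[0,\infty)$ such that*
$$z(t)=e_1+M(U(t)-ty)\ge0,\qquad U(0)=0,$$
*and each $U_i$ is nondecreasing and increases only when $z_i=0$. We call $z_i$ the slack, $U_i$ the output and $U_i-z_i$ the input of gate $i$. The system is a network if $M=I+R$ with $R$ strictly lower triangular.*

By Skorokhod's reflection formula [11], each output is $\mathcal M$ of the corresponding input. In a network, the input of gate $i\ge2$ is a linear combination of $t,U_1,\dots,U_{i-1}$, and every choice of such combinations arises from some $(R,y)$. We always take $y_1=1$, so that $U_1=(t-1)_+$.

**PROPOSITION 3.2** (A network that doubles). *Let $\ell\ge1$ and $k=4\ell+1$. There is a strictly lower triangular $R$ with $\|R\|_\infty\le13$ for which the following holds. If $\|M-I-R\|_\infty\le10^{-8}$, every solution of $(M,\mathbf 1)$ satisfies $z_1\le1$ and $z_i\le3$, and some slack leaves zero and returns to it $2^{\ell-1}$ times.*

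*Proof.* See appendix 6.1. ∎

**PROPOSITION 3.3** (A network that evaluates formulas). *In time polynomial in $\ell$ one can compute integers $k,B\ge2$, a rational $\zeta$, and a rational strictly lower triangular $R$ with $\|R\|_\infty\le B$. From any formula $\Phi$ with $\ell$ variables one can then compute in polynomial time a rational $y$ with $\|y\|_\infty\le B$ for which the following holds. If $\|M-I-R\|_\infty\le B^{-k-2}/100$, every solution of $(M,y)$ satisfies $z_1\le1.04$ and $z_i\le2B^2$. For all large $t$,*
$$z_k(t)\ge\zeta+0.96\ \text{ if $\Phi$ is true},\qquad z_k(t)\le\zeta+0.04\ \text{ if $\Phi$ is false}.$$

*Proof.* See appendix 6.2. ∎

Note that $R$ does not depend on $\Phi$. This allows one matrix to serve for all formulas.

**DEFINITION 3.4** (Host). *Let $D=\{1,\dots,k\}$ and $D'=D\setminus\{1\}$. A host is a set $S$ disjoint from $D$ together with a point $p_0$ such that, after changing the signs of some columns in $S$:*

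1. *$\delta_{|S|+k+1}\le0.01$, and $\sum_{i\in D}|(A^TA-I)_{ij}|\le0.01$ for every $j$;*
2. *$p_0=A_Sw-A_{D'}w'$, where all entries of $w$ and $w'$ lie in $[1/2,3/2]$;*
3. *$\langle a_j,p_0\rangle=1$ for $j\in S\cup D'$, and $|\langle a_j,p_0\rangle|\le1/2$ for all other $j$.*

*We set $G=A_D^TP_S^\perp A_D$ and $h=1-\langle a_1,p_0\rangle\in[1/2,3/2]$.*

The sign changes leave $\mathcal C$ unchanged and only affect the signs of the signal.

**PROPOSITION 3.5** (Simulation). *Consider a host, $\gamma,\epsilon>0$ and $y\in\mathbb R^k$. Set $W=\operatorname{diag}(1,\epsilon,\dots,\epsilon^{k-1})$ and $M=\gamma^{-1}W^{-1}GW$. Then $(M,y)$ has a solution with the following property. Suppose that $|Wz(t)|\le5/4$ for all $t$, and let*
$$b=A_S\hat w+\tau A_DWy,\qquad \tau>0,\qquad |\hat w-w|+\tau|Wy|\le\eta\le0.1 .$$
*Then the solution of (2.1) satisfies, for all $t\ge0$,*
$$\Big|\mathbf 1-A_D^T\,p\Big(1+\frac{ht}{\gamma\tau}\Big)-hWz(t)\Big|\le2\eta .$$

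*Proof.* See appendix 6.3. ∎

The matrix $G$ is symmetric, whereas a network is triangular. The scaling $W$ reconciles the two. Given $R$ and $\epsilon<1$, define
$$Q=I+WRW^{-1}+(WRW^{-1})^T.\tag{3.1}$$
Then $W^{-1}QW=I+R+W^{-2}R^TW^2$, and the last matrix has entries $\epsilon^{2(j-i)}R_{ji}$ for $j>i$. Hence
$$\|G/\gamma-Q\|_\infty\le\epsilon^{k+1}\quad\Longrightarrow\quad\|M-I-R\|_\infty\le\epsilon^2(k\|R\|_\infty+1).\tag{3.2}$$

**PROPOSITION 3.6** (Gaussian matrices contain hosts). *Let $A$ be Gaussian. Assume that*
$$s\le m/\Lambda^6,\qquad 2\le k\le5s/(\sqrt m\Lambda^2),\qquad L\ge3\log_2m,\qquad k^2L\le s/20 .$$
*Let $Q$ be a symmetric $k\times k$ matrix with $|(Q-I)_{ij}|\le m^{-1/2}$. With high probability there are a host with $|S|+k\le s$ and a number $\gamma>0$ such that $\|G/\gamma-Q\|_\infty\le2^{-L}$.*

*Proof.* See appendix 6.4. ∎

**The lower bound in theorem 2.3.** We may assume $\ell=\lfloor\kappa/\Lambda^2\rfloor\ge1$. Take $R$ from proposition 3.2, $\epsilon=1/m$ and $L=\lceil(k+1)\log_2m\rceil$. Then $k\le5\kappa/\Lambda^2$ and $k^2L=O(s/\Lambda^5)$, so proposition 3.6 applies to (3.1). By (3.2), proposition 3.2 applies to $M$, and $|Wz|\le5/4$. Use proposition 3.5 with $y=\mathbf 1$ and $\eta$ sufficiently small. The resulting signal is $s$-sparse, and some function $\langle a_i,p(t)\rangle$ goes down and up again $2^{\ell-1}$ times. Therefore $K\ge2^\ell$.

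**Hardness in theorem 2.1.** Take $R,y$ from proposition 3.3 and $\epsilon=B^{-k-2}/N$, where $N\ge10^6$. Suppose that a host satisfies the left side of (3.2). Then proposition 3.3 applies to $M$, and $|Wz|\le5/4$. Use proposition 3.5 with $\eta=\epsilon^k$, $\tau=\eta/(4B)$ and a rational $\hat w$ within $\eta/2$ of $w$. Letting $t\to\infty$ shows that
$$\frac{1-\langle a_k,\bar p\rangle}{h\epsilon^{k-1}}$$
is at least $\zeta+0.9$ if $\Phi$ is true, and at most $\zeta+0.1$ otherwise. Polynomially many digits of $h$ give the thresholds $\theta_0,\theta_1$.

For item 2, take $\ell=\lfloor m^c\rfloor$, $N=m$, $s=\lfloor m^{3/4}\rfloor$ and $L=\lceil(k+1)\log_2(1/\epsilon)\rceil$. Since $k$ and $\log B$ are polynomial in $\ell$, proposition 3.6 provides the host when $c$ is small. The word lists $S$, the sign changes, $\hat w$ and the thresholds. The signal is $(\hat w,\tau Wy)$ on $S\cup D$, up to these signs.

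For item 1, appendix 6.5 gives an explicit host. Membership in PSPACE follows from proposition 2.2.

## 4. Counting the Kicks.

This section proves the upper bound in theorem 2.3. We show that a long trajectory forces a relation among the columns of $A$ that no longer involves the signal. We then show that Gaussian columns satisfy no such relation.

Let $b$ be the image of an $s$-sparse signal. Write $v_k=b-Au_k$, where $u_k$ is the vector of multipliers of the constraints tight at $p(t_k)$, and set $F_k=|v_k|^2$. Let $C_1=\lceil20C_0^2\rceil$, with $C_0$ from theorem 8.2. We work on the event of that theorem on which
$$\delta:=\delta_{2C_1s}=O(\Lambda^{-5/2}),\tag{4.1}$$
and the same bound holds for the matrix with columns $g_j$.

**LEMMA 4.1** (Geometry of the multipliers).

1. *For $k<l$, we have $\frac12(F_k-F_l)\le|u_k-u_l|^2\le4(l-k)^{5\delta}(F_k-F_l)$.*
2. *For fixed $l$, the non-zero numbers $|u_k-u_l|$ meet at most $n^2$ dyadic intervals.*
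3. *The indices $0,\dots,K$ split into at most $n^3$ runs of consecutive indices. Within a run, the supports of the $u_k$ lie in one set of at most $C_1s$ columns.*
4. *Let $\mathcal L$ be a subspace. Let $\mathcal A$ be a set of indices such that $\operatorname{dist}(u_k-u_l,\mathcal L)\le|u_k-u_l|/50$ for all $k,l\in\mathcal A$. Then $|\mathcal A|\le\exp(C\Lambda\dim\mathcal L)$.*

*Proof.* See appendix 6.6. ∎

Set $q=\lceil(1+\kappa)\Lambda^2\rceil$. In this section $S$ and $D$ are any disjoint sets with $r:=|D|\ge q\Lambda$ and $|S|+r\le C_1s$. Define
$$E_{S,D}=\sqrt{m/r}\,\big(g_D^TP_S^\perp g_D-(1-|S|/m)I\big).$$

**DEFINITION 4.2** (Resonance). *An $r\times4q$ matrix is thin if its entries are at most $n$ in absolute value and each column has at most $2r/\Lambda$ non-zero entries. The pair $(S,D)$ is resonant if there are thin matrices $X,Y$ with*
$$\|X\|_F\le4\sqrt q,\qquad\sigma_{2q}(X)\ge10^{-5},\qquad\|E_{S,D}X-Y\|\le2^{-q}.$$

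**PROPOSITION 4.3** (Long trajectories force resonance). *Assume (4.1). If $\log_2K_s(A)>Cq\Lambda^3$, for a suitable absolute constant $C$, then some pair is resonant.*

*Proof.* See appendix 6.7. ∎

**PROPOSITION 4.4** (Absence of resonance). *With high probability no pair is resonant.*

*Proof.* See appendix 6.8. ∎

Together these propositions give $\log_2K_s=O((1+\kappa)\Lambda^5)$, which implies the upper bound. The case $s\le\sqrt m/\Lambda$ is a standard coherence argument in the spirit of [7], given in appendix 6.9.

## 5. Conclusion.

For worst-case signals, these results answer the closing question of [22]. An approximate trajectory reaches accuracy $\eta$ at a cost polynomial in $1/\eta$. A cost polynomial in $\log(1/\eta)$ is impossible unless P = PSPACE, and drawing the matrix at random does not remove the obstacle. The difficulty belongs to the trajectory and to the dual solution it selects, since $(P_{\ell^1})$ itself is a linear program.

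The hard signals are adapted to the matrix and have a very large dynamic range, so they do not contradict the experiments of [22]. We have not proved a polynomial bound for signals independent of $A$ when $s$, $m$ and $n$ are proportional. That question is left open.

## 6. Appendix.

Time derivatives are right derivatives. Symbols introduced in a proof are local to it.

### 6.1. Proof of proposition 3.2.

After gate 1 come $\ell$ levels. Level $j$ has four gates $(j,1),\dots,(j,4)$. Write $x=\dot U$ and
$$(\alpha_1,\dots,\alpha_4)=(2,\,2.1,\,3,\,3.1),\qquad\pi_0=1-x_1,\qquad\pi_j=x_{j,1}-x_{j,2}+x_{j,3}-x_{j,4}.$$
Define $R$ by $(R(x-\mathbf 1))_{j,a}=\alpha_a\pi_{j-1}$. Then $\dot z=x-f$, where
$$f_1=1+\mathrm{err}_1,\qquad f_{j,a}=1-\alpha_a\pi_{j-1}+\mathrm{err}_{j,a},\qquad\mathrm{err}=-(M-I-R)(x-\mathbf 1).$$
We have $x_i=(f_i)_+$ if $z_i=0$, and $x_i=0$ otherwise. Call a level *split* if exactly one slack vanishes in its pair $\{1,2\}$ or in its pair $\{3,4\}$.

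*Step 1. Small errors.* Treat err as a given piecewise constant function bounded by $\eta=10^{-5}$. We construct for each $j\ge0$ a family of $2^j$ intervals $[t,t+T)$, called pulses, with these properties:

- the territories $[t,t+4T)$ are disjoint;
- $|\pi_j-1|\le20\eta$ on the pulses, and $|\pi_j|\le5\eta$ elsewhere.

For $j=0$ the only pulse is $[0,T)$, where $T\in[0.99,1.01]$ is the time at which $z_1$ vanishes.

Assume the claim for $j-1$. On its pulses $|f_{j,a}-(1-\alpha_a)|\le63\eta$, and elsewhere $|f_{j,a}-1|\le17\eta$. Thus all four slacks of level $j$ leave zero at the start of each pulse $[t,t+T)$. Slack $a$ returns to zero at a time $r_a$ with
$$|r_a-t-\alpha_aT|\le T\,\frac{(63+2.1\cdot17)\eta}{1-17\eta}\le10^{-3}T,$$
and stays there until the next pulse.

Take $[r_1,r_2)$ and $[r_3,r_4)$ as pulses of level $j$. Their territories lie in $t+T[1.99,2.41]$ and $t+T[2.99,3.41]$. Level $j$ is split exactly on its pulses. A pair that is not split contributes at most $0.1\cdot5\eta+2\eta$ to $|\pi_j|$, and it contributes zero during the parent pulse. A split pair contributes a number within $17\eta$ of 1. This proves the claim for $j$.

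Pulses of different levels are disjoint, so at most one level is split at any time. The slacks satisfy the stated bounds, and $z_{\ell,1}$ makes $2^{\ell-1}$ excursions.

*Step 2. The errors are small.* Suppose that $t^*$ is the first time at which $\theta:=\|\mathrm{err}\|_\infty>\eta$. Apply step 1 with the errors replaced by zero from $t^*$ on. This does not change $z(t^*)$, so at most one level is split at $t^*$.

At that time $|\pi_0|\le1+\theta$. A level that is not split satisfies $|\pi_j|\le0.2|\pi_{j-1}|+4\theta$. Every level satisfies $0\le x_{j,a}\le1+3.1|\pi_{j-1}|+\theta$. Hence $|\pi_j|\le5(1+\theta)$ before the split level, and $|\pi_j|\le33(1+\theta)$ from that level on. It follows that $\|x\|_\infty\le104(1+\theta)$ and $\theta\le105\cdot10^{-8}(1+\theta)$. This contradicts $\theta>\eta$. ∎

### 6.2. Proof of proposition 3.3.

Steps 1 to 4 concern the unperturbed network. A *waveform* is a linear combination of $t$ and of outputs already built. Applying $\mathcal M$ to a waveform costs one gate. The *blocks* of depth $j$ are the $2^j$ equal subintervals of $[1,2]$. Through binary digits they correspond to the assignments of $x_1,\dots,x_j$.

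*Step 1. A clock.* For $0<\omega\le2^{-j}$, let $\rho_{j,\omega}$ vanish on $[0,1]$, have slope 1 on the last $\omega$ time units of each block of depth $j$, and have slope 0 elsewhere in $[1,2]$. Set $\chi_0=0$, $\chi_j=\rho_{j-1,2^{-j}}$ and $\bar\chi_j=U_1-\chi_j$. On $[1,2]$ the slopes of $\chi_j$ and $\bar\chi_j$ are $x_j$ and $1-x_j$. With $\alpha=1-2^j\omega$, we have on $[0,2]$
$$\rho_{j,\omega}=\mathcal M(\chi_j-\alpha\bar\chi_j)+\mathcal M\big(\bar\chi_j-\alpha\chi_j-\alpha2^{-j}(t-U_1)\big).$$
Indeed, each input enters every block on which it rises at distance $\alpha2^{-j}=2^{-j}-\omega$ below its running maximum. By induction on $j$, each $\rho_{j,\omega}$ is a waveform costing two more gates.

The staircase $\psi_{j,\omega}=\rho_{j,\omega}/\omega$ rises by 1 at the end of each block. The tent $\beta_{j,\omega}=2(\psi_{j,2\omega}-\psi_{j,\omega})$ has height 1 and is supported on the last $2\omega$ units of each block.

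Say that a waveform $\varphi$ *encodes* $F(x_1,\dots,x_j)$ with margin $\omega$ if:

- it vanishes on $[0,1]$ and at the endpoints of the blocks of depth $j$;
- $\varphi\le0$ on each block where $F$ is false;
- each block where $F$ is true contains a point with $\varphi\ge1$ at distance at least $\omega$ from its right end.

*Step 2. The terms.* Consider every possible term $\iota$. Let $\xi_\iota=1$ if it occurs in $\Phi$, and $\xi_\iota=0$ otherwise. Let $l_\iota$ be the sum of the three waveforms $\chi_j$ or $\bar\chi_j$ given by its literals. With $\omega=2^{-\ell-1}$, set
$$f_\iota=2\psi_{\ell,\omega}-\big(l_\iota-2U_1-(1-\xi_\iota)t\big)/\omega,\qquad\varphi_\iota=\mathcal Mf_\iota-f_\iota .$$
The expression in parentheses has slope 1 on the blocks where the term is present and true. Its slope is at most 0 elsewhere in $[0,2]$. So $\varphi_\iota$ is a tent of height 1 on those blocks and vanishes elsewhere. Hence $\sum_\iota\varphi_\iota$ encodes the disjunction with margin $\omega$.

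*Step 3. The quantifiers.* A waveform encoding $F$ at depth $j$ also encodes $\exists x_jF$ at depth $j-1$. It therefore suffices to implement negation. Let $\varphi$ encode $F$ with margin $4\omega$, and let $H$ be a Lipschitz constant for $\varphi$ on $[0,2]$ valid for all formulas. Set
$$\varphi^*=\mathcal M(\varphi+H\psi_{j,\omega})-H\psi_{j,\omega},\qquad\varphi'=\beta_{j,2\omega}-\varphi^*-(H+1)\beta_{j,\omega}.$$
Let $d$ be the distance to the right end of the current block. Since $|\varphi|\le Hd$, the input $\varphi+H\psi_{j,\omega}$ attains its maximum over the block at that end. Thus $\varphi^*$ vanishes at the endpoints. For $d\ge\omega$, it equals the maximum of $\varphi_+$ since the start of the block.

If $F$ is false on the block, then $\varphi'=1$ at $d=2\omega$. If $F$ is true, then $\varphi^*\ge0$ for $d\ge4\omega$, $\varphi^*\ge1$ for $\omega\le d\le4\omega$, and $\varphi^*\ge-Hd$ for $d\le\omega$. In all three ranges $\varphi'\le0$. So $\varphi'$ encodes $\neg F$ with margin $2\omega$.

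After at most $2\ell$ negations we obtain a waveform $\varphi$ with $\varphi(2)=0$. The value $\mathcal M\varphi(2)$ is at least 1 if $\Phi$ is true, and is 0 otherwise. Each negation halves the margin and multiplies $H$ by $O(1/\omega)$, so all coefficients have polynomial length. Only coefficients of $t$ depend on $\Phi$.

*Step 4. Bringing the network to rest.* After gate 1, insert the gates
$$(t-2)_+=\mathcal M(2U_1-t),\qquad(t-T)_+=\mathcal M(TU_1-(T-1)t),$$
where $T\ge2$ is chosen below. Go through the gates of steps 1 to 3 in order. To each input, add a multiple of $(t-2)_+$ that makes its slope at least 1 after time 2, for all formulas. Nothing changes on $[0,2]$. The multiples have polynomial length, and all these slacks vanish from some time $T$ of polynomial length on.

After $T$, every output equals its input. Hence the final slope of $\varphi_\iota$ is the multiple added to its gate, which does not depend on $\Phi$. The formula enters the later gates only through the $\varphi_\iota$. So the final slope $\alpha_\infty$ of $\varphi$ does not depend on $\Phi$ either.

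Let $H'$ be a Lipschitz constant of $\varphi$ on $[0,\infty)$ valid for all formulas. Add a last gate $k$ with input
$$\varphi-H'(t-2)_++(H'-\alpha_\infty)(t-T)_+ .$$
This input is nonpositive after time 2 and constant after $T$. We have now defined $R$, independently of $\Phi$, and $y$.

Denote the solution by $(z^0,U^0)$. Since $z^0$ is constant after $T$, so is $V^0=U^0-ty$. In particular $y_k=0$ and $V^0_k(\infty)=\mathcal M\varphi(2)$. The equations $z_i^0(\infty)=0$ for $i<k$ determine the other entries of $V^0(\infty)$ from $R$. Therefore
$$z^0_k(\infty)=\zeta+\mathcal M\varphi(2),$$
with $\zeta$ computable from $R$. Choose $B\ge2$ of polynomial length bounding $\|R\|_\infty$, $\|y\|_\infty$ and $\sup_t\|V^0\|_\infty$ for all formulas.

*Step 5. Perturbation.* Let $\Delta=M-I-R$ and $V=U-ty$. On a bounded interval $[0,T']$, put $d_i=\sup|V_i-V_i^0|$ and $d=\max_id_i$. The map $\mathcal M$ is nonexpansive in the supremum norm, so
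$$d_i\le B\max_{j<i}d_j+\|\Delta\|_\infty(B+d).$$
Thus $d\le B^k\|\Delta\|_\infty(B+d)$, which gives $d\le2B^{k+1}\|\Delta\|_\infty$. Consequently $\|z-z^0\|_\infty\le4B^{k+2}\|\Delta\|_\infty\le0.04$, independently of $T'$. All assertions follow. ∎

### 6.3. Proof of proposition 3.5.

*Step 1. The data $b_0=A_Sw$ lead to $p_0$ at time 1.* Solve (2.1) with data $b_0$, keeping only the constraints $\langle a_i,p\rangle\le1$ for $i\in D'$. Its velocity is $b_0-A_{D'}x$ with $x\ge0$. Put $\Gamma=A_{D'}^TA_{D'}$. Then
$$A_{D'}^T\dot p=f-x,\qquad f=\mathbf 1+\Gamma w'-(\Gamma-I)x .$$
Here $x_i=(f_i)_+$ for tight constraints, and $x_i=0$ otherwise. Since $\|\Gamma-I\|_\infty\le0.01$, we get $\|x\|_\infty\le2.6$ and $f_i\ge1.4$. Every constraint of $D'$ therefore becomes tight before time 1 and remains tight. The vector $p(1)-p_0$ lies in the span of $A_{D'}$ and is orthogonal to it, so $p(1)=p_0$.

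Since $\dot p=p_0+A_{D'}(w'-x)$, the slope of $\langle a_j,p\rangle$ is within $0.03$ of $\langle a_j,p_0\rangle$ for $j\notin D'$. For $j\in S$, this function increases from 0 to 1 on $[0,1]$. For the remaining $j$ it stays in $[-0.53,0.53]$. The path thus stays in $\mathcal C$ and solves (2.1) on $[0,1]$.

*Step 2. Motion on the face.* Put $\tilde A=P_S^\perp A_D$. Let $\tilde p$ be the trajectory with data $\tau\tilde AWy$ on the polyhedron $\{p:\tilde A^T(p-p_0)\le he_1\}$, started at $p_0$. Rescaling its integrated multipliers defines $U$ by
$$\tilde p\Big(\frac{ht}{\gamma\tau}\Big)=p_0-\frac h\gamma\tilde AW(U(t)-ty).$$
At this time the slack vector is $\mathbf 1-A_D^T\tilde p=hWz(t)$, where $z=e_1+M(U-ty)$. Thus $(z,U)$ solves $(M,y)$.

We check that $\tilde p\in\mathcal C$. The constraints of $S$ remain tight, and the slacks of $D$ are at most $15/8<2$. Also $|\tilde p-p_0|\le1.01\,h|Wz-e_1|\le3.5$. The restricted isometry bound then gives $|\langle a_j,\tilde p-p_0\rangle|\le0.04$ for $j\notin S\cup D$.

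The velocity of $\tilde p$ has norm at most $1.01\eta$. It can be written $A_D(\tau Wy-x)+A_Sc$, where $x\ge0$ is supported on tight constraints and $|c|\le1.03\eta$. Therefore
$$b-\dot{\tilde p}=A_S(\hat w-c)+A_Dx\in N_{\mathcal C}(\tilde p).$$
So $\tilde p$ is the trajectory of $b$ in $\mathcal C$ started at $p_0$. By step 1 and theorem 8.1, the trajectory of $b$ started at 0 satisfies $|p(1+t)-\tilde p(t)|\le|b-b_0|\le1.01\eta$ for all $t\ge0$. Applying $A_D^T$ proves the claim. ∎

### 6.4. Proof of proposition 3.6.

For vectors in $\mathbb R^d$, let $\Theta$ be the upper left $k\times k$ block of the projection onto the orthogonal complement of their span.

**LEMMA 6.1** (Selection). *Let $m/2\le d\le m$, $s_0\le d/4$ and $0<\eta\le m^{-6}$. Assume $k^2(\log_2(1/\eta)+2)\le s_0$, and set $x_0=(d-s_0)/(d-k-1)$. With high probability, among $Cs_0\log s_0$ independent standard Gaussian vectors in $\mathbb R^d$ there are $s_0$ for which all entries of $\Theta-x_0I$ are at most $\eta$ in absolute value.*

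*Proof.* Let $\mathcal E$ be the event that $s_0$ independent vectors have this property. We first prove that, almost surely,
$$\mathbb P(\mathcal E\mid\text{the first $j$ vectors})\le8^j\,\mathbb P(\mathcal E),\qquad1\le j\le s_0.\tag{6.1}$$

Let $j\le s_0/2$, and let $\Theta_j$ be the block associated with the first $j$ vectors. Apply theorem 8.3 in the orthogonal complement of these vectors. The conditional density of $\Theta$ is
$$\det(\Theta)^{-(k+1)/2}\rho_j(\Theta_j^{-1/2}\Theta\,\Theta_j^{-1/2}),$$
where, on $0\prec T\prec I$,
$$\rho_j(T)=c_j\det(T)^{\frac{d-s_0}2}\det(I-T)^{\frac{s_0-j-k-1}2},\qquad c_j=\frac{\Gamma_k(\frac{d-j}2)}{\Gamma_k(\frac{d-s_0}2)\,\Gamma_k(\frac{s_0-j}2)}.$$
The function $\rho_j$ is largest at $x_jI$, where $1-x_j=(s_0-j-k-1)/(d-j-k-1)$. Also
$$\frac{c_{j+2}}{c_j}=\prod_{i=0}^{k-1}\frac{s_0-j-2-i}{d-j-2-i}.$$
Evaluate $\rho_j$ and $\rho_{j+2}$ at $x_{j+2}I$. Since $k^2=o(s_0)$, we obtain
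$$\frac{\max\rho_{j+2}}{\max\rho_j}\le\frac{c_{j+2}}{c_j}(1-x_{j+2})^{-k}\le\Big(\frac{s_0-j-2}{s_0-j-k-3}\Big)^k\le2 .$$
On the box defining $\mathcal E$, the eigenvalues are within $k\eta$ of $x_0$. There $\log\rho_0$ varies by $O(k^2m^2\eta)=o(1)$. For even $j\le s_0/2$, the conditional probability is thus at most $2^{1+j/2}\mathbb P(\mathcal E)$. Averaging over one more vector handles odd $j$. This proves (6.1) for $j\le s_0/3$.

Next, $\mathbb E\det\Theta=\prod_{i<k}\frac{d-s_0-i}{d-i}\ge2^{-k}$. Jensen's inequality gives $\int\rho_0=\mathbb E\det(\Theta)^{(k+1)/2}\ge2^{-k^2}$. The set $0\prec T\prec I$ has volume at most 1, so $\max\rho_0\ge2^{-k^2}$. Hence $\mathbb P(\mathcal E)\ge\frac12(\eta/2)^{k^2}\ge2^{-s_0}$. This proves (6.1) for $j>s_0/3$.

Now draw $N$ independent vectors and let $N\to\infty$, all other parameters being fixed. Consider the hypergraph of the $s_0$-subsets that satisfy $\mathcal E$. By the bounded differences inequality and a union bound, the fraction of completions of each subset that are edges converges in probability, uniformly over subsets, to the corresponding conditional probability. By (6.1), with probability tending to one, every $j$-set then lies in at most a fraction $(16s_0/N)^j$ of the edges. Theorem 8.4 shows that a random subset of $Cs_0\log s_0$ vertices contains an edge with high probability. Such a subset is itself an independent Gaussian sample. ∎

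We return to the proposition. Put $\mu=\sqrt{\Lambda/m}$. Then $k\mu m/s=O(\Lambda^{-3/2})$, and theorem 8.2 gives item 1 of definition 3.4. Fix a set $S_1$ of $s_0=\lfloor s/3\rfloor$ indices outside $D$, and put $d=m-s_0$.

*Step 1. Tuning the Gram matrix.* With high probability, the entries of $G_1=A_D^TP_{S_1}^\perp A_D$ differ from those of $(d/m)I$ by $O(\mu)$. Condition on the columns in $D\cup S_1$. Choose an orthonormal basis of the range of $P^\perp_{S_1}$ that begins with the columns of $P_{S_1}^\perp A_DG_1^{-1/2}$. In this basis the projections of the remaining vectors $\sqrt m\,g_j$ are independent standard Gaussian vectors of $\mathbb R^d$.

Take a set $S_2$ of $s_0$ of them. Let $X$ hold their first $k$ coordinates and $Z$ the others. For $S=S_1\cup S_2$,
$$G=G_1^{1/2}\Theta G_1^{1/2},\qquad\Theta^{-1}-I=X(Z^TZ)^{-1}X^T.\tag{6.2}$$
Set $\gamma=x_0d/m$ and
$$\Sigma=\frac{G_1^{1/2}(\gamma Q)^{-1}G_1^{1/2}-I}{x_0^{-1}-1}.$$
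Since $x_0^{-1}-1\ge s/(4m)$, we have $\|\Sigma-I\|_F=O(k\mu m/s)=O(\Lambda^{-3/2})$.

Let $\mathcal R$ be the density of $N(0,\Sigma)$ with respect to $N(0,I)$. Under the first law, $\log\mathcal R$ is distributed as $\frac12\xi^T(\Sigma-I)\xi-\frac12\log\det\Sigma$ with $\xi$ standard Gaussian. Bernstein's inequality gives $\mathbb P(\mathcal R>2)\le\exp(-c\Lambda^{3/2})\le n^{-2}$.

Accept each remaining vector with probability $\min(1,\mathcal R/2)$, evaluated at its first $k$ coordinates. With high probability at least $m/4\ge Cs_0\log s_0$ vectors are accepted. Up to total variation $o(1)$, they are independent Gaussian vectors with covariance $\operatorname{diag}(\Sigma,I)$. Multiply their first $k$ coordinates by $\Sigma^{-1/2}$ and apply lemma 6.1 with $\eta=2^{-2L}$. By (6.2), the selected original vectors satisfy
$$\|\Theta^{-1}-I-(x_0^{-1}-1)\Sigma\|=O(k\eta).$$
Hence $\|G/\gamma-Q\|_\infty=O(k^{3/2}\eta)\le2^{-L}$.

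*Step 2. A first approximation of $p_0$.* This step does not use $S_2$. Put $J=A_{D'}^Tg_{S_1}$ and $\Gamma=A_{D'}^TA_{D'}$. Given $A_{D'}$, the columns of $J$ are independent with law $N(0,\Gamma/m)$. Since $k=o(s_0)$, we have $JJ^T\succeq\frac{s_0}{2m}I$ with high probability. Define
$$c=J^T(JJ^T)^{-1}(\mathbf 1+\Gamma\mathbf 1),\qquad p_1=g_{S_1}c-A_{D'}\mathbf 1 .$$
Then $A_{D'}^Tp_1=\mathbf 1$ and $\|c\|_\infty=O(k\mu m/s)=o(1)$.

We claim that $\max_{j\notin D'}|\langle a_j,p_1\rangle|=o(1)$ with high probability. Split $g_j=g_j'+g_j''$ along the span of $A_{D'}$ and its orthogonal complement. The projection of $p_1$ onto that span has norm $O(\sqrt k)$, so $\langle g_j',p_1\rangle=O(k\mu)$. The vector $g_j''$ is conditionally independent of $\sum_{l\ne j}c_lg_l''$ given $A_{D'}$, and this sum has norm $O(\sqrt s)$. Their inner product is therefore $O(\mu\sqrt s)$ for all $j$ with high probability. Finally, the term $c_j|g_j''|^2$, present when $j\in S_1$, is $o(1)$. This proves the claim.

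*Step 3. Choosing the signs.* Fix $A$ and $S$ for which both steps succeed, and put $T=S\cup D'$. For $j\in S$, draw independent signs $\varsigma_j$ with mean $\langle a_j,p_1\rangle$. Let $\xi_j=\varsigma_j-\langle a_j,p_1\rangle$ on $S$ and $\xi_j=0$ on $D'$. Define
$$p_0=p_1+A_T(A_T^TA_T)^{-1}\xi .$$
Then $\langle a_j,p_0\rangle$ equals $\varsigma_j$ on $S$ and 1 on $D'$.

The rows of $(A_T^TA_T)^{-1}-I$ have norm $O(\Lambda^{-5/2})$. So do the vectors $(A_T^TA_T)^{-1}A_T^Ta_j$ for $j\notin T$. By Hoeffding's inequality, some choice of signs makes all their inner products with $\xi$ equal to $o(1)$. For this choice, the coefficients of $p_0$ are $\varsigma_j+o(1)$ on $S$ and $-1+o(1)$ on $D'$. Moreover $\langle a_j,p_0\rangle=o(1)$ outside $T$. Replacing $a_j$ by $\varsigma_ja_j$ for $j\in S$ gives a host and leaves $G$ unchanged. ∎

### 6.5. An explicit host, and proof of proposition 2.2.

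With $\epsilon=B^{-k-2}/N$, the matrix (3.1) satisfies $\|Q-I\|_\infty\le1/N$. Truncating the binomial series of $Q^{1/2}$ gives, in polynomial time, a rational $\tilde A\in\mathbb R^{k\times k}$ with $\|\tilde A^T\tilde A-Q\|_\infty\le\epsilon^{k+1}$. For each $i\in D'$ add a group $S_i$ of $N$ new coordinates, and let $S=\bigcup_iS_i$. Define
$$a_1=\tilde a_1,\qquad a_i=\tilde a_i+\frac2N\sum_{j\in S_i}e_j\quad(i\in D'),\qquad a_j=e_j\quad(j\in S).$$
Set $w'=(\tilde A_{D'}^T\tilde A_{D'})^{-1}\mathbf 1$ and $p_0=\sum_{j\in S}e_j-\tilde A_{D'}w'$. For large $N$ this is a host with $G=\tilde A^T\tilde A$ and $w_j=1+2w_i'/N$ on $S_i$. The matrix $A$ is square, and $\|A^TA-I\|=O(N^{-1/2})$. Taking $\gamma=1$ and $N$ large in terms of $\delta$ completes the hardness proof for item 1 of theorem 2.1.

We now prove proposition 2.2 for $b\ne0$. Some dual solution has polynomial length, so we may assume that $\log\varrho$ is polynomial. The velocity $v_{K-1}$ is a non-zero vector of the form $P_S^\perp b$, and hence also has polynomial length. We have $t_1=1/\|A^Tb\|_\infty$ and, by theorem 8.1, $t_K\le\varrho/|v_{K-1}|$. Thus $[t_1,t_K]$ is covered by polynomially many intervals $[t,2t]$.

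On each of them, $N$ implicit Euler steps add an error of at most $2\varrho/\sqrt N$. Earlier errors, including rounding errors, are not amplified, because the steps are nonexpansive. Each step is a convex quadratic program and is solvable in polynomial time [13]. We may take $N$ polynomial in the input size and $\varrho/\eta$. Only the rounded current point and the counters need to be stored. ∎

### 6.6. Proof of lemma 4.1.

Let $b=Au$ with $u$ being $s$-sparse. By theorem 8.2, $u$ minimizes $\|\cdot\|_1+C_0\sqrt s\,|A\cdot-b|$. Fermat's rule gives a dual solution $p^*$ with $|p^*|\le C_0\sqrt s$. By nonexpansiveness, $|p(t)|\le2C_0\sqrt s$. By (4.1) and the choice of $C_1$,
$$\#\{j:|\langle a_j,p(t)\rangle|\ge1/2\}\le C_1s\quad\text{for all }t.\tag{6.3}$$
In particular each $u_k$ is $C_1s$-sparse.

Complementarity gives $\langle a_j,v_k\rangle=0$ on the support of $u_k$. Also $v_k\in b-N_{\mathcal C}(p(t_{k+1}))$, and $v_{k+1}$ is the element of least norm in this convex set. Hence
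$$F_k-F_{k+1}\ge|v_k-v_{k+1}|^2>0.\tag{6.4}$$

Let $\Pi_k$ be the coordinate projection onto the support of $u_k$, and put $\xi_k=u_k+A^Tv_k$. Then $u_k=\Pi_k\xi_k$ and $\xi_k-\xi_l=(I-A^TA)(u_k-u_l)$. Therefore
$$|u_k-u_l-(\Pi_k-\Pi_l)\xi_l|=|\Pi_k(\xi_k-\xi_l)|\le\delta|u_k-u_l|.\tag{6.5}$$

*Item 1.* We have $F_k-F_l=\langle u_l-u_k,A^T(v_k+v_l)\rangle$. On the union of the two supports, $|\langle a_j,v_k+v_l\rangle|=|\langle a_j,v_k-v_l\rangle|$. So $F_k-F_l\le(1+\delta)|u_k-u_l|^2$.

For any three indices, the diagonal matrix $(\Pi_k-\Pi_i)(\Pi_l-\Pi_i)$ is nonnegative. By (6.5), $\langle u_k-u_i,u_l-u_i\rangle\ge-3\delta|u_k-u_i||u_l-u_i|$. Thus
$$|u_k-u_l|^2\le(1+3\delta)\big(|u_k-u_i|^2+|u_i-u_l|^2\big).$$
Bisect $[k,l]$ repeatedly, to depth $\lceil\log_2(l-k)\rceil$, and use (6.4). This gives the upper bound.

*Item 2.* The entries of $(\Pi_k-\Pi_l)\xi_l$ are 0 or $\pm(\xi_l)_j$. By (6.5), $|u_k-u_l|$ is within a factor $2\sqrt n$ of one of the $n$ numbers $|(\xi_l)_j|$.

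*Item 3.* The speeds $|v_k|=|A(u_k-u_K)|$ meet $O(n^2)$ dyadic intervals. Since $|\dot p(t)|\le C_0\sqrt s/t$, each interval accounts for a length of at most $2C_0\sqrt s$. So the trajectory splits into at most $n^3$ arcs of length at most $1/4$. Apply (6.3) at the first point of each arc.

*Item 4.* Start from $\mathcal A_0=\mathcal A$. If the vectors $u_k$, $k\in\mathcal A_i$, have diameter $d_i>0$, partition them into the least number $N_i$ of parts of diameter at most $d_i/2$. Let $\mathcal A_{i+1}$ be a largest part. The process ends at a singleton $\{l\}$, and $|\mathcal A|\le\prod_iN_i$.

Let $P_i$ project onto the coordinates $j$ with $d_i/(100\sqrt n)\le|(\xi_l)_j|\le2d_i$. Each coordinate is used by $O(\Lambda)$ of the $P_i$. Let $P$ project onto $\mathcal L$, and let $\mathcal L_i$ be spanned by the eigenvectors of $PP_iP$ with eigenvalue at least $1/2$. Then
$$\sum_i\dim\mathcal L_i\le2\sum_i\operatorname{tr}(PP_i)=O(\Lambda\dim\mathcal L).$$

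Let $x=u_k-u_l$ with $k\in\mathcal A_i$. By (6.5), $|x-P_ix|\le d_i/50$, and by assumption $|x-Px|\le d_i/50$. Every $x'\in\mathcal L$ satisfies $\operatorname{dist}(x',\mathcal L_i)\le\sqrt2\,|x'-P_ix'|$. Taking $x'=Px$ gives $\operatorname{dist}(x,\mathcal L_i)\le d_i/10$. Covering the ball of radius $d_i$ in $\mathcal L_i$ by balls of radius $d_i/10$ now yields $N_i\le21^{\dim\mathcal L_i}$. ∎

### 6.7. Proof of proposition 4.3.

Put $\nu=\lceil C_2q\Lambda\rceil$, with $C_2$ a large constant, and $i_*=\lceil\Lambda^2\rceil+2$. If $\log_2K>Cq\Lambda^3$ with $C$ large, some run in lemma 4.1 contains $2^{2\nu i_*}$ steps. We work inside this run. On intervals of at most that many steps, the factor $4(l-k)^{5\delta}$ is $2^{o(\nu)}$ by (4.1).

*Step 1. A critical interval.* For an interval $J=[k,l]$, call $e(J)=F_k-F_l$ its energy. Let $D(J)$ be the set of columns that belong to some, but not all, of the supports of $u_k,\dots,u_l$. A support determines the velocity, so the supports are distinct by (6.4). Hence $|D(J)|\ge\log_2(l-k)$.

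Let $r_i$ be the minimum of $|D(J)|$ over intervals of $2^{2\nu i}$ steps, for $1\le i\le i_*$. Since $2\nu\le r_i\le n$, some $i<i_*$ satisfies $r_i\ge(1-1/\Lambda)r_{i+1}$. Fix an interval $J_*$ attaining $r=r_{i+1}$. Put $D=D(J_*)$, and let $S$ be the intersection of its supports. Then $r\ge q\Lambda$ and $|S|+r\le C_1s$.

Divide $J_*$ into $2^\nu$ equal blocks, and each block into $2^\nu$ equal windows, with neighbors sharing an endpoint. Every window $J$ satisfies $|D\setminus D(J)|\le r/\Lambda$.

*Step 2. Many well separated windows.* Call a block balanced if its energy is at most four times that of each of its two neighbors. We claim that any $n^4$ consecutive blocks have a balanced block in their interior.

Otherwise, start in the middle and repeatedly move to a neighbor with less than a quarter of the current energy. The walk cannot turn back, so it reaches an extreme block. Let $l$ be the outer endpoint of that block. The numbers $|F_k-F_l|$ then meet at least $n^4/3$ dyadic intervals. Items 1 and 2 of lemma 4.1 allow only $O(n^2\nu)=O(n^3)$. This proves the claim.

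We can therefore select at least $2^\nu/n^5$ pairwise non-adjacent balanced blocks. In each, select a window of least energy. Let $\mathcal A$ be the set of first indices of these windows. If $k,l\in\mathcal A$ come from distinct windows $J,J'$, a neighbor of each of their blocks lies between them. Hence
$$|u_k-u_l|^2\ge\tfrac12|F_k-F_l|\ge2^{\nu-3}\max\{e(J),e(J')\}.$$

*Step 3. Differences are nearly sparse.* Let $j\in D(J)$. Its multiplier vanishes at some index of $J$, and $\langle a_j,v\rangle$ vanishes at another. By item 1 of lemma 4.1, both $|(u_k)_j|$ and $|\langle a_j,v_k\rangle|$ are at most $2^{o(\nu)}\sqrt{e(J)}$. Thus $x=(u_k-u_l)/|u_k-u_l|$ satisfies
$$|x_j|\le2^{-\nu/3},\qquad|(A^TAx)_j|\le2^{-\nu/3}\tag{6.6}$$
for all $j\in D$ outside an exceptional set of at most $2r/\Lambda$ indices. Moreover $x$ is supported on $S\cup D$ and $A_S^TAx=0$. This gives $Ax=P_S^\perp A_Dx_D$ and $|x_S|\le\delta$.

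*Step 4. Many independent differences.* Take $C_2$ large. By item 4 of lemma 4.1, we can successively choose $4q$ such vectors $x$, each at distance more than $1/50$ from the span of the restrictions to $D$ of the earlier ones. Let $X_0$ have the vectors $x_D$ as columns. The product of its singular values is at least $100^{-4q}$, and the sum of their squares is at most $4q$. The largest $2q$ of them therefore have product at most $2^q$. It follows that $\sigma_{2q}(X_0)\ge10^{-4}/\sqrt2$.

If the columns of $A$ are normalized, divide row $j$ of $X_0$ by $|g_j|=1+o(1)$. Set the entries outside the exceptional sets to zero, and call the result $X$. Let $Y$ be $E_{S,D}X$ with the same entries set to zero. Both matrices are thin. By (6.6), $\|E_{S,D}X-Y\|\le n^42^{-\nu/3}\le2^{-q}$. The bounds on $\|X\|_F$ and $\sigma_{2q}(X)$ also hold, so $(S,D)$ is resonant. ∎

### 6.8. Proof of proposition 4.4.

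For $0<\eta<1$, say that $(S,D)$ is *$\eta$-degenerate* if there are thin $X,Y$ and a $4q\times q$ matrix $V$ with entries in $[-1,1]$ such that
$$\sigma_q(XV)\ge10^{-5},\qquad\|(E_{S,D}X-Y)V\|_F\le\eta\sqrt q .$$

*Step 1. A small ball estimate.* We claim that, for a fixed pair,
$$\mathbb P\big(\text{(4.1) holds and $(S,D)$ is $\eta$-degenerate}\big)\le(C\eta)^{rq/2}.\tag{6.7}$$
Round the entries of $X,Y,V$ to multiples of $\eta n^{-10}$. The two inequalities survive up to a factor 2. Since $q\le r/\Lambda$, the number of rounded triples is at most
$$2^{8rq}(3n^{11}/\eta)^{20rq/\Lambda}\le C^{rq}\eta^{-20rq/\Lambda}.$$

Fix one triple. Let $O_1$ be an orthonormal basis of the range of $XV$, and $O_2$ one of its orthogonal complement. The matrix
$$O_2^TE_{S,D}O_1=\sqrt{m/r}\,(g_DO_2)^TP_S^\perp g_DO_1$$
must lie within Frobenius distance $C\eta\sqrt q$ of a fixed matrix. Condition on $g_S$ and $g_DO_1$. The $r-q$ rows are then independent Gaussian vectors. Their covariance is at least $I/(2r)$, unless (4.1) fails. Multiplying the largest value of the density by the volume of the ball bounds the probability by $(C\eta)^{(r-q)q}$. A union bound over the triples proves (6.7).

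*Step 2. The case $\kappa=s^{1/3}$.* A resonant pair is $2^{-q}$-degenerate: take for $V$ the first $q$ right singular vectors of $X$. By (6.7), this has probability at most $2^{-q^3}\le2^{-s\Lambda^6}$ for each pair. There are only $\exp(O(s\Lambda))$ pairs.

*Step 3. The case $\kappa=s/\sqrt m$.* Fix a small absolute constant $\eta$. By (6.7) and a union bound over the at most $n^r$ sets $D$ of each size, with high probability no pair $(\varnothing,D)$ is $\eta$-degenerate.

We next show that, with high probability, each matrix
$$E_{\varnothing,D}-E_{S,D}=\sqrt{m/r}\,\big(g_D^TP_Sg_D-(|S|/m)I\big)$$
has at most $q$ eigenvalues larger than $\eta/10$ in absolute value. Otherwise $q_1=\lceil q/2\rceil$ of them have the same sign. Their eigenvectors form a matrix $O$ with orthonormal columns such that
$$\big|\,m\|P_Sg_DO\|_F^2-|S|q_1\big|\ge q_1\eta\sqrt{rm}/10 .$$
Up to a factor 2, we may take $O$ in a fixed net of such matrices, of size $\exp(O(rq\Lambda))$. For fixed $S,D,O$, the variable $m\|P_Sg_DO\|_F^2$ is chi-square with $|S|q_1$ degrees of freedom. By Bernstein's inequality, the deviation has probability at most
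$$2\exp\big(-cq\min\{rm/s,\sqrt{rm}\}\big).$$
The quantity $q\min\{rm/s,\sqrt{rm}\}$ is at least $c\,rq\Lambda^3$, because $r\le C_1s$ and $m\ge s\Lambda^6$. It is also at least $s\Lambda^2$, because $r\ge q\ge\Lambda^2s/\sqrt m$. The union bound over $S,D,O$ therefore succeeds.

Suppose now that $(S,D)$ is resonant. The span of the first $2q$ right singular vectors of $X$ contains a $q$-dimensional subspace whose image under $X$ is orthogonal to the exceptional eigenvectors. Let $V$ be an orthonormal basis of it. Then $\sigma_q(XV)\ge10^{-5}$ and
$$\|(E_{\varnothing,D}X-Y)V\|_F\le2^{-q}\sqrt q+\tfrac\eta{10}\|X\|_F\le\eta\sqrt q .$$
So $(\varnothing,D)$ is $\eta$-degenerate, a contradiction. ∎

### 6.9. The case $s\le\sqrt m/\Lambda$.

With high probability $\theta=s\max_{i,j}|(A^TA-I)_{ij}|=o(1)$. Let $b=Au$, with $u$ supported on $T$ and $|T|\le s$. We show by induction on the kicks that the tight set $S$ grows inside $T$.

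As long as this holds, $p(t)=Ac$ with $c$ supported on $T$ and $\|c\|_\infty\le2$. Thus $|\langle a_j,p\rangle-c_j|\le2\theta$ for all $j$. Moreover $c_j=tu_j$ until constraint $j$ first becomes tight. Therefore only columns of $T$ become tight, they do so with the sign of $u_j$, and $|u_j|\ge\frac12|u_i|$ for $j\in S$ and $i\notin S$.

The least squares coefficients of $b$ on $A_S$ differ entrywise from $u_S$ by at most $2\theta\max_{i\notin S}|u_i|$. They have the required signs, so they are the multipliers and no constraint is released. Each kick adds a column, and $K\le s$. ∎

## 7. Glossary of notations, definitions.

- **(i)** (Norms) $|x|$ is the Euclidean norm. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, $\|\cdot\|_\infty$ the largest absolute row sum, and $\sigma_i$ the $i$-th largest singular value.
- **(ii)** (Vectors) $e_i$ is a canonical vector and $\mathbf 1$ is the vector of ones.
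- **(iii)** (Submatrices) $A_S$ and $g_S$ have the columns $a_j$ and $g_j$, $j\in S$. The orthogonal projection onto their span is $P_S$, and $P_S^\perp=I-P_S$.
- **(iv)** (Restricted isometry constant) $\delta_k=\max_{|S|\le k}\|A_S^TA_S-I\|$.
- **(v)** (Convex analysis) $N_{\mathcal C}$ is the normal cone to $\mathcal C$, and $\Pi_{\mathcal C}$ is the Euclidean projection onto $\mathcal C$.
- **(vi)** (Dyadic interval) An interval $[2^i,2^{i+1})$ with $i\in\mathbb Z$.
- **(vii)** (Asymptotics) "With high probability" means with probability tending to one as $m\to\infty$. In statements about Gaussian matrices, $m$ is assumed large. The constants $c$ and $C$ are absolute and may change between lines.

## 8. Mathematical background.

**THEOREM 8.1** ([3, Ch. III], [6], [15, 22]). *Let $\mathcal C$ be a polyhedron. From any point of $\mathcal C$, the inclusion $\dot p\in b-N_{\mathcal C}(p)$ has a unique Lipschitz solution. It has finitely many affine pieces, and its right derivative is the element of least norm in $b-N_{\mathcal C}(p)$. Moreover:*

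1. *solutions with data $b,b'$ satisfy $|p(t)-p'(t)|\le|p(0)-p'(0)|+t|b-b'|$;*
2. *if $p^*$ maximizes $\langle b,\cdot\rangle$ on $\mathcal C$, then $|\dot p(t)|\le|p(0)-p^*|/t$;*
3. *$N$ steps of $p\mapsto\Pi_{\mathcal C}(p+tb/N)$ from $p(t')$ end within $2t|\dot p(t')|/\sqrt N$ of $p(t'+t)$.*

**THEOREM 8.2** ([9, Thms. 6.13 and 9.2]). *Let $A$ be Gaussian and $k\Lambda=o(m)$. With high probability $\delta_k=O(\sqrt{k\Lambda/m})$. In particular, the entries of $A^TA-I$ are $O(\sqrt{\Lambda/m})$. There is an absolute constant $C_0\ge1$ such that any matrix with $\delta_{2s}\le1/2$ satisfies*
$$\|x_T\|_1\le\|x_{T^c}\|_1+C_0\sqrt s\,|Ax|\quad\text{for all $x$ and all }|T|\le s.$$

The normalized case follows from the unnormalized one, since $|g_j|^2=1+O(\sqrt{\Lambda/m})$ for all $j$.

**THEOREM 8.3** ([19, Thm. 3.3.1]). *Consider the projection onto the orthogonal complement of a uniformly random $s_0$-dimensional subspace of $\mathbb R^d$, with $k\le\min\{s_0,d-s_0\}$. Its upper left $k\times k$ block has the matrix beta density*
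$$\frac{\Gamma_k(d/2)}{\Gamma_k((d-s_0)/2)\,\Gamma_k(s_0/2)}\det(T)^{\frac{d-s_0-k-1}2}\det(I-T)^{\frac{s_0-k-1}2},\qquad0\prec T\prec I,$$
*where $\Gamma_k(a)=\pi^{k(k-1)/4}\prod_{i=0}^{k-1}\Gamma(a-i/2)$.*

**THEOREM 8.4** ([10, Thm. 1.6]). *Consider a non-empty hypergraph on $N$ vertices whose edges have at most $s_0$ elements. Suppose that, for every $j$, each $j$-set lies in at most a fraction $\theta^j$ of the edges. Then a uniformly random set of $C\theta N\log s_0$ vertices contains an edge, with probability tending to one as $s_0\to\infty$.*

## REFERENCES

[1] I. Adler, C. Papadimitriou, and A. Rubinstein, *On simplex pivoting rules and complexity theory*, IPCO, 2014.

[2] O. Angel, S. Bubeck, Y. Peres, and F. Wei, *Local max-cut in smoothed polynomial time*, STOC, 2017.

[3] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

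[4] M. Burger, M. Möller, M. Benning, and S. Osher, *An adaptive inverse scale space method for compressed sensing*, Math. Comp., 82 (2013).

[5] S. Y. Chang and K. G. Murty, *The steepest descent gravitational method for linear programming*, Discrete Appl. Math., 25 (1989).

[6] M. G. Crandall and T. M. Liggett, *Generation of semi-groups of nonlinear transformations on general Banach spaces*, Amer. J. Math., 93 (1971).

[7] D. L. Donoho and Y. Tsaig, *Fast solution of ℓ1-norm minimization problems when the solution may be sparse*, IEEE Trans. Inform. Theory, 54 (2008).

[8] J. Fearnley and R. Savani, *The complexity of the simplex method*, STOC, 2015.

[9] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[10] K. Frankston, J. Kahn, B. Narayanan, and J. Park, *Thresholds versus fractional expectation-thresholds*, Ann. of Math., 194 (2021).

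[11] J. M. Harrison and M. I. Reiman, *Reflected Brownian motion on an orthant*, Ann. Probab., 9 (1981).

[12] A. Kawamura, *Lipschitz continuous ordinary differential equations are polynomial-space complete*, Comput. Complexity, 19 (2010).

[13] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, *The polynomial solvability of convex quadratic programming*, USSR Comput. Math. Math. Phys., 20 (1980).

[14] G. P. Langlois and J. Darbon, *A fast algorithm based on differential inclusions for solving the lasso problem exactly without homotopy*, arXiv:2507.05562.

[15] G. P. Langlois, A. Onwunta, and J. Darbon, *Continuous-time analysis and algorithms for linear and convex quadratic programs via exactly solvable differential inclusions*, arXiv:2610.30300.

[16] G. S. Lueker, *Exponentially small bounds on the expected optimum of the partition and subset sum problems*, Random Structures Algorithms, 12 (1998).

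[17] J. Mairal and B. Yu, *Complexity analysis of the lasso regularization path*, ICML, 2012.

[18] T. L. Morin, N. Prabhu, and Z. Zhang, *Complexity of the gravitational method for linear programming*, J. Optim. Theory Appl., 108 (2001).

[19] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[20] S. Pesme and N. Flammarion, *Saddle-to-saddle dynamics in diagonal linear networks*, NeurIPS, 2023.

[21] L. J. Stockmeyer and A. R. Meyer, *Word problems requiring exponential time*, STOC, 1973.

[22] Y. Tendero, I. Ciril, J. Darbon, and S. Serna, *An algorithm solving compressive sensing problems based on maximal monotone operators*, SIAM J. Sci. Comput., 43 (2021).

[23] T. Zhang, *Sparse recovery with orthogonal matching pursuit under RIP*, IEEE Trans. Inform. Theory, 57 (2011).
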